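# Rate Control for Coded Multicast without Per-Destination State

Claude

*Autonomous unpublished manuscript*

**Abstract**—Network coding lets a router forward multicast data without knowing who will receive it, yet the usual algorithms for finding optimal rates keep a price for every destination. In this paper, we bound the cost of rate control by a different quantity, the contention ratio $\kappa$. This is the largest factor by which a link would be overloaded if every session allowed on it sent at its peak rate. We consider intra-session coding in directed networks, with synchronous two-way control messages on each link. We give a randomized distributed algorithm in which a link keeps one integer per session and the feedback of all destinations is coded together. With high probability, its utility is at least that of any rate vector achievable over paths of at most $h$ hops, scaled by $1-O(\varepsilon)$, less an additive error that can be reduced at polylogarithmic cost. Up to factors polynomial in $h$, $1/\varepsilon$ and logarithms, it sends $\kappa^2$ bits per link and session, for any number of destinations. We also prove that the exponent 2 is optimal in such a bound: for every fixed $\zeta>0$, relative accuracy $\kappa^{-\zeta}$ requires $\Omega(\kappa^2)$ bits on some link in the worst case, even for one session in a network of depth six.

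**Index Terms**—Rate control, Network coding, Multicast, Coded feedback, Communication complexity.

## I. INTRODUCTION

A multicast protocol is scalable if the work of a router grows slowly with the audience. Random network coding [11] has this property for data forwarding, since a node only mixes the packets of a session. Deciding how much of each link a session should receive is harder. A session needs the maximum of its destinations' flows on each link, and different destinations have different bottlenecks.

Chen, Ho, Low, Chiang and Doyle [7] formulate this decision as utility maximization and give two algorithms. The first aggregates prices along multicast trees, but optimizes only over the trees it is given. The second reaches the full intra-session optimum, but every node stores and exchanges a price for every destination. They identify the reduction of control information as the central design challenge. We ask how much control information the full optimum requires.

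We answer in terms of the *contention ratio* $\kappa$, the worst ratio between the total peak rate of the sessions allowed on a link and the capacity of that link. This ratio does not involve the destinations. Let $h$ be a hop bound, let $\varepsilon$ be the relative accuracy, and let $\Lambda$ be the logarithmic factor defined in (2).

Our first result (Theorem 6) is a randomized algorithm for concave utilities and any number of sessions, in directed networks that may have cycles. It competes with all rate vectors achievable over $h$-hop paths, up to a rate factor $1-O(\varepsilon)$ and a small additive error in utility. It takes $\mathrm{poly}(h,1/\varepsilon,\Lambda)$ synchronous rounds and sends
$$\kappa^2\cdot\mathrm{poly}(h,1/\varepsilon,\Lambda)$$
bits per link and session. When $h$, $\kappa$ and $1/\varepsilon$ are polylogarithmic in the network size, the overhead is polylogarithmic too, whereas per-destination prices cost at least linearly in the audience.

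Our second result (Theorem 7 and Corollary 8) is that no protocol can replace $\kappa^2$ in this bound by a smaller power of $\kappa$.

The algorithm rests on two ideas. First, a link can learn the total weight of the destinations for which one more packet on it would be innovative, without learning who they are. Each destination sends back the outer product of a left and a right null vector of its transfer matrix, and the network adds these products. Second, probe packets are given a spread of artificial delays. This smooths the min-cut function, so that all links can act on their marginal values at the same time.

## II. RELATED WORK

Distributed algorithms for coded multicast include those for minimum cost [15], [21], for queue stability [12], and for utility maximization [7], [20]. When they optimize over the whole network, they work with a flow, queue or multiplier for each destination.

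The work closest to ours follows the primal approach. Wu, Chiang and Kung [19] adjust link shares using critical cuts. Wang [17] introduced coded feedback for computing maximum flows, and Wang and Lin [18] use it to find the cuts needed for utility maximization. We take from these papers the use of link shares as the state, and the idea of sending feedback through the code in reverse. Our work differs in three respects. First, our feedback adds up the marginal values of all destinations, each with its own cuts. Second, the number of iterations is polylogarithmic in the network size and in $\kappa$ for given $h$ and $\varepsilon$. Third, we prove a matching lower bound on the exponent of $\kappa$. To our knowledge, neither bound has appeared before.

Several other tools are borrowed. The rank of a random code measures connectivity [11], [8], and null vectors have been used as acknowledgments [14]. We estimate sums by probabilistic polling [5] with exponential random variables [9]. The cut description of time-expanded networks goes back to Ford and Fulkerson [10]. Our count of multiplicative increases follows arguments for packing and flow problems [22], [4].

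The lower bound uses the dense induced-matching graphs of Alon, Moitra and Sudakov [2]. Assadi, Khanna and Li [3] combined such graphs with parity gadgets, which go back to [16], to prove near-quadratic streaming bounds for estimating matching size. Their bounds concern one-way or simultaneous communication. We add a locally decodable code and many destinations to obtain a per-link bound for interactive protocols. Locally decodable codes were applied to a different question about coded multicast in [6].

## III. MODELS AND PROBLEM FORMULATION

### A. Network and Coding Model

The network is a directed graph $(N,L)$ with link capacities $c_l>0$. Session $m\in M$ has a source $s_m$, a nonempty destination set $D_m\subseteq N\setminus\{s_m\}$, and a set $L_m$ of links that it may use. This set is an un-capacitated subgraph in the sense of [7], and it may contain every shared link.

The source has exactly one outgoing link in $L_m$. This *access link* is private to the session, and its capacity $C_m$ is the *peak rate*. Such a link can always be added, with any upper bound on the session's rate as its capacity.

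An *allocation* gives session $m$ a share $y_l^m\ge0$ of each $l\in L_m$, with $\sum_m y_l^m\le c_l$. We use the following known result.

*Theorem 1 ([1], [15]):* Intra-session coding within the shares $y^m$ can approach rate $x^m$ if and only if, for each $d\in D_m$, the capacities $y^m$ admit a flow of value $x^m$ from $s_m$ to $d$.

A rate vector is *feasible* if some allocation meets this condition for all sessions. It is *$h$-feasible* if the flows can be carried on simple paths of at most $h$ links. We assume that every destination, and every other node of a session's subgraph, is reachable from its source within $h$ links.

Each session has a concave, nondecreasing, differentiable utility $U_m$ on $(0,\infty)$, extended to $0$ by its limit. Our benchmark is

$$\mathbf P:\qquad \max\ \sum_m U_m(x^m)\quad\text{subject to } x \text{ being } h\text{-feasible}.$$

If $h$ bounds the length of all simple paths, as the depth of an acyclic network does, the hop restriction is vacuous. If all shared links are also allowed, then **P** is problem **P2** of [7].

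### B. Control Model

Nodes communicate in synchronous rounds, in both directions of every link. An idle round counts as one bit, so that timing carries no free information. A node knows its incident links, the sessions allowed on them with their peak rates, and its own memberships. A source knows its utility. The contention ratio is

$$\kappa=\max_l\ \frac1{c_l}\sum_{m:\,l\in L_m}C_m\ \ge 1. \tag{1}$$

We discard unused links and truncate each $c_l$ at $\sum_{m:l\in L_m}C_m$. This changes neither $\kappa$ nor the achievable rates, and it gives $c_l\le C_\Sigma:=\sum_mC_m$.

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer, and fix $\delta\in(0,1/2)$. Put

$$\Lambda=\ln\frac{|N||L||M|h\kappa}{\varepsilon\delta},\qquad b_m=\frac{\varepsilon C_m}{\kappa}. \tag{2}$$

Let $\Gamma>0$ satisfy $U_m'(b_m/4)\le\Gamma$ for all $m$. All nodes know $\varepsilon,\delta,h,\kappa,\Lambda$ and $\Gamma$.

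## IV. DISTRIBUTED ALGORITHM WITHOUT PER-DESTINATION STATE

We use the parameters

$$k=\frac{3h}{\varepsilon},\quad p=\Big\lceil\frac\Lambda\varepsilon\Big\rceil,\quad \gamma=\frac{\varepsilon}{6p},\quad\theta=1-\gamma,\quad \eta=\frac{\varepsilon}{k+6p}.$$

The state of link $l$ is an integer $n_l^m\ge n_0:=1/\eta$ for each session allowed on it. It represents the share
$$y_l^m=u_mn_l^m,\qquad u_m=\eta b_m.$$
Thus $b_m$ is a floor on the shares of session $m$. By (1), the floors on link $l$ add up to at most $\varepsilon c_l$.

A state is *admissible* if it is an allocation and $y_l^m\le3C_m$ for all $l,m$. The state with every share at its floor is one example.

### A. Virtual Rates and Marginal Values

Fix a session and an admissible state, and drop the index $m$. Put

$$T=k^2,\qquad S=T/\varepsilon,\qquad A=S-(T-1-k),\qquad K=\lfloor STC/u\rfloor+1.$$

Then $(1-\varepsilon)S\le A\le S$ and $K=O(\kappa h^4(h+\Lambda)/\varepsilon^8)$.

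The *probe network* has a vertex $(i,t)$ for each node $i$ and each integer $0\le t<T$. Its arcs have unit capacity and are of two kinds.

- For each link $l=(i,j)$ and each $\tau\ge k$ with $t+\tau<T$, there are arcs from $(i,t)$ to $(j,t+\tau)$. Their number is $An_l$ if $\tau=k$, and $n_l$ if $\tau>k$.
- There are $K$ storage arcs from $(i,t)$ to $(i,t+1)$.

So most of a share has delay $k$, and a small part is spread over longer delays. Let $\rho_d$ be the maximum flow from $(s,0)$ to $(d,T-1)$. The *virtual rate* of destination $d$ is $V_d=u\rho_d/(ST)$.

Cutting the arcs of the access link shows that $\rho_d<K$, so no minimum cut contains a storage arc. The source side of a minimum cut therefore has the form $\{(i,t):t\ge z_i\}$, where $z_i\in\{0,\dots,T\}$, $z_s=0$ and $z_d=T$. Counting the arcs that leave such a set gives

$$\rho_d=\min_z\sum_{l=(i,j)}n_l\,\varphi(z_j-z_i),\qquad \varphi(r)=A(r-k)^++\sum_{\tau=k+1}^{T-1}(r-\tau)^+. \tag{3}$$

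By this formula, $V_d$ is a nondecreasing, positively homogeneous function of $y$.

Minimum cuts are closed under union and intersection, so (3) has a largest minimizer $z^+$ and a smallest minimizer $z^-$. A *test arc* of link $l=(i,j)$ is an extra arc from $(i,t)$ to $(j,t+2k)$. It is *useful* for $d$ if adding it alone increases $\rho_d$. This happens exactly when it crosses every minimum cut, that is, when $t\ge z_i^+$ and $t+2k<z_j^-$. We define

$$g_l^d=\frac{\#\{\text{test arcs of }l\text{ useful for }d\}}{T}=\frac{(z_j^--z_i^+-2k)^+}{T}\in[0,1]. \tag{4}$$

*Lemma 2:* For each destination $d$:

(a) $V_d\ge b/2$, and $V_d$ is at most the maximum flow to $d$ under $y$, which is at most $C$.

(b) Every path $P$ from $s$ to $d$ with at most $h$ links has $\sum_{l\in P}g_l^d\ge1-\varepsilon$.

(c) If $y\le y'\le(1+\eta)y$, then $V_d(y')-V_d(y)\ge(1-\varepsilon)\sum_lg_l^d(y_l'-y_l)$.

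(d) If $g_l^d>0$, then $y_l<2C$.

*Proof:* Along a path from $s$ to $d$ with at most $h$ links, the differences $z_j-z_i$ add up to $T$. Hence $\rho_d\ge n_0A(T-hk)\ge n_0ST/2$. For the upper bound, set $z=0$ on the source side and $z=T$ on the other side of a minimum cut for $y$, and use $\varphi(T)\le ST$. This proves (a).

We next construct a flow from (3). Its minimum is unchanged if $z$ ranges over all real vectors with $z_s=0$ and $z_d=T$. Indeed, clipping to $[0,T]$ does not increase the cost. Rounding $z_i$ to $\lfloor z_i+\xi\rfloor$, with a common uniform $\xi\in[0,1)$, preserves the expected cost, because $\varphi$ is linear between integers.

Write $r_l=z_j^+-z_i^+$. The optimality conditions give numbers $f_l\in n_l\,\partial\varphi(r_l)$ that satisfy flow conservation at every node other than $s$ and $d$. Define
$$R_l(r)=n_l\varphi(r)-n_l\varphi(r_l)-f_l(r-r_l)\ge0.$$
By conservation, every $z$ with $z_s=0$ and $z_d=T$ satisfies

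$$\sum_l n_l\varphi(z_j-z_i)=\rho_d+\sum_lR_l(z_j-z_i). \tag{5}$$

We have $f_l\ge0$, and $f_l>0$ implies $r_l\ge k$. Thus $f$ is acyclic and decomposes into paths from $s$ to $d$, each with at most $T/k=k$ links. Also, $r_l>k$ implies $f_l\ge An_l$.

For (b), apply (5) to $z^-$. Every $R_l(z_j^--z_i^-)$ is zero. If $f_l>0$, it follows that $r_l$ and $z_j^--z_i^-$ both lie in $[k,T]$ and that $\varphi$ is linear between them. Since $\varphi$ has a kink at every integer strictly between $k$ and $T$, they differ by at most 1. Summing along a path of $f$ gives $z_j^+-z_j^-\le k$ whenever $f_l>0$. Therefore

$$r_l-3k\le Tg_l^d\le(r_l-2k)^+, \tag{6}$$

where the left inequality is trivial if $r_l\le k$. Summing it along $P$ gives $\sum_{l\in P}g_l^d\ge1-3h/k=1-\varepsilon$.

For (c), let $\Delta_l=(y_l'-y_l)/u$. Then $A\Delta_l\le S\eta n_l\le kn_l$. We claim that for all $r$,

$$R_l(r)+\Delta_l\varphi(r)\ge A\Delta_l(r_l-2k)^+. \tag{7}$$

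We may assume $r_l>2k$. If $r\ge r_l-k$, the claim follows from $\varphi(r)\ge A(r-k)$. Now let $r<r_l-k$. The slope of $\varphi$ jumps by 1 at each of $r_l-k,\dots,r_l-1$, so $R_l$ has slope at most $-kn_l$ to the left of $r_l-k$. Hence
$$R_l(r)\ge kn_l(r_l-k-r)\ge A\Delta_l(r_l-k-r).$$
Adding $\Delta_l\varphi(r)\ge A\Delta_l(r-k)$ proves (7).

By (5)–(7), replacing $n$ by $n+\Delta$ raises the minimum in (3) by at least $AT\sum_l\Delta_lg_l^d$. Multiplying by $u/(ST)$ gives (c).

For (d), $g_l^d>0$ implies $r_l>k$, so $An_l\le f_l$. All of $f$ passes through the access link, so $f_l\le SC/u$. Thus $y_l\le C/(1-\varepsilon)<2C$. ∎

Part (c) is the purpose of the delays. For the ordinary max-flow function, enlarging a minimum cut may gain nothing, because another cut may be equally small.

### B. Two-Timescale Distributed Algorithm

We first smooth the objective. Let $\hat U_m$ agree with $U_m$ on $[b_m/4,\infty)$ and follow its tangent on $[0,b_m/4]$. Then $\hat U_m\ge U_m$ and $0\le\hat U_m'\le\Gamma$. Define

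$$W_m(X)=\int_0^1p\,\xi^{p-1}\hat U_m(\theta\xi X)\,d\xi+\frac{\delta\Gamma X}4 .$$

This function is concave, with $\delta\Gamma/4\le W_m'\le2\Gamma$. The function
$$H_m(X):=X^{p+1}W_m'(X)=\theta p\int_0^Xv^p\,\hat U_m'(\theta v)\,dv+\frac{\delta\Gamma X^{p+1}}4$$
is nondecreasing. The density $p\xi^{p-1}$ gives mass at most $e^{-\Lambda}$ to $[0,1-\varepsilon]$, so

$$\hat U_m((1-2\varepsilon)X)-e^{-\Lambda}\Gamma X\le W_m(X)\le\hat U_m(\theta X)+\delta\Gamma X/4. \tag{8}$$

The virtual rates of a session are combined by the concave function
$$X^m=\Big(\sum_{d\in D_m}(V_d^m)^{-p}\Big)^{-1/p}.$$
Since $|D_m|^{-1/p}\ge1-\varepsilon$, it lies between $(1-\varepsilon)\min_dV_d^m$ and $\min_dV_d^m$. In particular, $b_m/4\le\theta X^m\le X^m\le C_m$.

The *weight* of a destination is

$$w_d^m=\frac{\partial W_m(X^m)}{\partial V_d^m}=\frac{H_m(X^m)}{(V_d^m)^{p+1}}=W_m'(X^m)\,(\mu_d^m)^{1+1/p}, \tag{9}$$

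where the numbers $\mu_d^m=(X^m/V_d^m)^p$ sum to 1. Using Jensen's inequality for the lower bound, we get

$$(1-\varepsilon)W_m'(X^m)\le\sum_dw_d^m\le W_m'(X^m). \tag{10}$$

The *marginal value* of link $l$ to session $m$ is
$$G_l^m=\sum_{d\in D_m}w_d^mg_l^{md}\le2\Gamma.$$

A *probe*, described in subsection IV-D, reports $X^m$ to each source and an estimate $\hat G_l^m$ to each link. It never overstates $X^m$. We call it *accurate* if every $X^m$ is exact and $|\hat G_l^m-G_l^m|\le\varepsilon G_l^m$ for all $l,m$.

The algorithm runs in stages. A stage opens with two slow-timescale steps.

*Rate control:* After a probe, source $s_m$ sets $x^m=\theta X^m$ for the whole stage.

*Share release:* Each link replaces $n_l^m$ by $n_0+\lfloor\theta(n_l^m-n_0)\rfloor$.

The stage then runs $I=\lceil108hp\Lambda^3/(\varepsilon\eta)\rceil$ iterations of two fast-timescale steps.

*Congestion price update:* Link $l$ computes its load above the floors, $E_l=\sum_m(y_l^m-b_m)$, and the price

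$$\pi_l(E_l)=3\Gamma\exp\big(p(E_l/c_l-1+2\varepsilon)\big). \tag{11}$$

*Share increase:* After a probe, link $l$ adds $\lfloor\eta n_l^m\rfloor$ to $n_l^m$ for each session such that

$$\hat G_l^m>(1+5\varepsilon)\pi_l,\qquad y_l^m<2C_m,\qquad E_l\le(1-2\varepsilon)c_l. \tag{12}$$

In this case we say that $l$ is *raised* for $m$.

### C. Convergence Analysis

The last two conditions in (12) keep the state admissible, whatever the probes return. For an accurate probe they follow from the first condition, by Lemma 2(d) and by (11) with $\hat G_l^m<3\Gamma$.

Since $\gamma n_0\ge1$, the release step takes a state $\bar y$ to a state $y$ with

$$y\ge\theta\bar y,\qquad E(y)\le\theta E(\bar y). \tag{13}$$

Shares then only grow during the stage. By Lemma 2(a), the current allocation always supports the source rates.

*Theorem 3:* Start from any admissible state and suppose that all probes are accurate. In every stage after the first $\lceil4\Lambda/\gamma\rceil$, and for every $h$-feasible $x_*$,

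$$\sum_mU_m(x^m)\ge\sum_mU_m\big((1-14\varepsilon)x_*^m\big)-\delta\Gamma C_\Sigma. \tag{14}$$

*Proof:* For $\omega=(V,E)$, consider the concave potential
$$\Psi(\omega)=\sum_mW_m(X^m(V^m))-\sum_l\frac{c_l}{p}\pi_l(E_l),$$
extended by continuity to $V\ge0$. Its partial derivatives are $w_d^m$ and $-\pi_l$.

*Step 1: An iteration decreases neither $\Psi(\omega)$ nor $\Psi(\omega/\theta)$.* Let $\sigma\in\{1,1/\theta\}$, and mark the values after the iteration by primes. Since $\eta\le\gamma$,
$$V\le\sigma V'\le e^{3\gamma}V,\qquad \sigma E_l'\le E_l+3\gamma c_l.$$
As $H_m$ is nondecreasing and $3\gamma(p+1)\le\varepsilon$, the weights at $\sigma\omega'$ are at least $e^{-\varepsilon}$ times those at $\omega$. The prices at $\sigma\omega'$ are at most $e^{\varepsilon}$ times those at $\omega$. Concavity at $\sigma\omega'$ and Lemma 2(c) give
$$\Psi(\sigma\omega')-\Psi(\sigma\omega)\ge\sigma\sum_{m,l}\big((y_l^m)'-y_l^m\big)\big(e^{-\varepsilon}(1-\varepsilon)G_l^m-e^{\varepsilon}\pi_l\big).$$
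Every term is nonnegative by (12), because $1+5\varepsilon\ge e^{2\varepsilon}(1+\varepsilon)/(1-\varepsilon)$.

*Step 2: Every stage has an iteration that raises few paths of the benchmark.* Fix path flows realizing $x_*$, on paths of at most $h$ links, and an allocation $y_*$ supporting them. Let $q_d^m(t)$ be the fraction of the flow to $d$ whose path contains a link raised for $m$ in iteration $t$. Set it to zero if $x_*^m=0$. Call the iteration *good* if

$$\sum_{m,d}x_*^mw_d^mq_d^m\le\varepsilon\sum_{m,d}x_*^mw_d^m. \tag{15}$$

If $x_*=0$, every iteration is good, so assume $x_*\ne0$.

Each increase multiplies a share by at least $1+\eta/2$, and shares stay in $[b_m,3C_m]$. A link is therefore raised for $m$ at most $3\Lambda/\eta$ times in a stage. It follows that $\sum_tq_d^m(t)\le3h\Lambda/\eta$.

Fix $m$, and group the iterations by the value of $\lfloor p\ln X^m\rfloor$. There are at most $2p\Lambda$ groups. Virtual rates do not decrease during the iterations of a stage. So in a group with first iteration $t_0$, we have $\mu_d^m(t)\le e\,\mu_d^m(t_0)$. Since $\sum_d\mu_d^m(t_0)=1$,

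$$\sum_t\sum_d\mu_d^m(t)q_d^m(t)\le18hp\Lambda^2/\eta. \tag{16}$$

Next let $Q(t)=\sum_mx_*^mW_m'(X^m(t))$. Each of its terms is nonincreasing in $t$, and $Q$ varies by a factor of at most $8/\delta$. Hence $\lfloor\log_2Q\rfloor$ takes at most $2\Lambda$ values, and it is constant on a set $J$ of at least $I/(2\Lambda)$ iterations. Let $t_1$ be the first of them.

By (9) and (16), the left side of (15), summed over $J$, is at most $18hp\Lambda^2Q(t_1)/\eta$. By (10), the right side is at least $\varepsilon Q(t_1)/3$ in each iteration of $J$. Since $|J|\ge54hp\Lambda^2/(\varepsilon\eta)$, some iteration in $J$ is good.

*Step 3: Every stage contracts the gap.* Define $\omega_*=(V_*,E_*)$ by
$$V_{*d}^m=(1-11\varepsilon)x_*^m,\qquad E_{*l}=(1-3\varepsilon)\sum_my_{*l}^m.$$
Let $\omega$ be the point at the start of a good iteration. If $l$ is not raised for $m$, then $\pi_l\ge(1-6\varepsilon)G_l^m$. The share $y_{*l}^m$ dominates the flow of every destination of $m$. Applying Lemma 2(b) to the paths with no raised link, and then (15), we get
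$$\sum_{l,m}\pi_ly_{*l}^m\ge(1-7\varepsilon)\sum_{m,d}x_*^mw_d^m(1-q_d^m)\ge(1-8\varepsilon)\sum_{m,d}x_*^mw_d^m.$$
Thus $\langle\nabla\Psi(\omega),\omega_*\rangle\le0$.

Take the tangent bound at $\omega$ for the points $\omega/\theta$ and $\omega_*$, and average with weights $\theta$ and $\gamma$:
$$\theta\Psi(\omega/\theta)+\gamma\Psi(\omega_*)\le\Psi(\omega)+\gamma\langle\nabla\Psi(\omega),\omega_*\rangle\le\Psi(\omega).$$
Let $\Psi_r$ be the potential after $r$ stages, and suppose that $\omega$ occurs in stage $r+1$. Step 1 and (13) give $\Psi(\omega/\theta)\ge\Psi_r$ and $\Psi_{r+1}\ge\Psi(\omega)$. Therefore

$$\Psi(\omega_*)-\Psi_{r+1}\le(1-\gamma)\big(\Psi(\omega_*)-\Psi_r\big). \tag{17}$$

*Step 4: From potential to utility.* Initially,
$$\Psi(\omega_*)-\Psi_0\le(2+|L|e^{2\varepsilon p})\Gamma C_\Sigma\le e^{3\Lambda}\Gamma C_\Sigma.$$
By (17), the gap is at most $e^{-\Lambda}\Gamma C_\Sigma$ once $r\ge4\Lambda/\gamma$.

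At $\omega_*$ we have $X^m\ge(1-12\varepsilon)x_*^m$, and each link term is at most $e^{-\Lambda}\Gamma C_\Sigma$. The left inequality in (8) gives
$$\Psi(\omega_*)\ge\sum_mU_m((1-14\varepsilon)x_*^m)-(|L|+1)e^{-\Lambda}\Gamma C_\Sigma.$$
The rates in stage $r+1$ satisfy $x^m\ge b_m/4$, so the right inequality in (8) gives $\sum_mU_m(x^m)\ge\Psi_r-\delta\Gamma C_\Sigma/4$. Since $(|L|+2)e^{-\Lambda}\le\delta/2$, (14) follows. ∎

### D. Implementation of Price Feedback

The sum $G_l^m$ has a term for every destination. We now estimate it without separating these terms. Again fix a session. Let $\mathbb F$ be a finite field.

*Forward pass:* For each arc $a$ of the probe network, the tail draws a uniform vector $\alpha_a\in\mathbb F^K$ and the head draws a uniform vector $\beta_a\in\mathbb F^K$. Vertex $v$ computes a $K\times K$ matrix $Y_v$. This is the identity at $(s,0)$, and elsewhere
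$$Y_v=\sum_{a=(v',v)}\beta_a\,(\alpha_a^{\mathsf T}Y_{v'}).$$
Only the row $\alpha_a^{\mathsf T}Y_{v'}$ crosses the arc. Each test arc also carries such a row, which its head stores but does not mix.

Write $Y_d=Y_{(d,T-1)}$. Let $P_{d,v}$ be the transfer matrix from $v$ to $(d,T-1)$. It is the sum, over paths, of the products of the matrices $\beta_a\alpha_a^{\mathsf T}$, with later arcs on the left.

Consider the probe network, either alone or with one test arc included in the mixing. Its maximum flow to $d$ is at most $K$. For all coefficients, the rank at $d$ is at most this flow: grouping paths by their first arc in a minimum cut gives one matrix of rank at most one per cut arc.

Equality is attainable. Take a maximum set of arc-disjoint paths, set $\alpha_a$ and $\beta_a$ equal to the $i$th unit vector on path $i$, and set all other coefficients to zero. The relevant minor has degree at most $2KT$. By the Schwartz–Zippel lemma, random coefficients give equality except with probability $2KT/|\mathbb F|$.

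Call the code *generic* if equality holds for every destination, both without a test arc and with each single test arc. For a generic code, $\operatorname{rank}Y_d=\rho_d$.

*Poll:* Let $D'\subseteq D$ be a set of participants. Each $d\in D'$ draws independent uniform vectors $\lambda_d,\nu_d$ subject to
$$\lambda_d^{\mathsf T}Y_d=0,\qquad Y_d\nu_d=0.$$
In reverse time order, the vertices compute
$$Z_v=\sum_{a=(v,v')}\alpha_a\,(\beta_a^{\mathsf T}Z_{v'}),$$
with $\lambda_d\nu_d^{\mathsf T}$ added at $(d,T-1)$ for each participant $d$. Test arcs are not used, and one row crosses each ordinary arc. By induction,
$$Z_v=\sum_{d\in D'}P_{d,v}^{\mathsf T}\lambda_d\nu_d^{\mathsf T}.$$
The head of a test arc $a=(v,v')$ multiplies its matrix by the transpose of the stored row, obtaining

$$Z_{v'}(\alpha_a^{\mathsf T}Y_v)^{\mathsf T}=\sum_{d\in D'}(\alpha_a^{\mathsf T}Y_v\nu_d)\,P_{d,v'}^{\mathsf T}\lambda_d. \tag{18}$$

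*Lemma 4:* Suppose that the code is generic. If $a$ is useful for no participant, then (18) is zero. Otherwise it is nonzero with probability at least $1-2/|\mathbb F|$.

*Proof:* Including $a$ would change $Y_d$ to $Y_d+(P_{d,v'}\beta_a)(\alpha_a^{\mathsf T}Y_v)$. Such an update raises the rank exactly when its column factor lies outside the column space of $Y_d$ and its row factor lies outside the row space.

If $a$ is not useful for $d$, no choice of $\beta_a$ raises the rank. Then either $\alpha_a^{\mathsf T}Y_v$ lies in the row space, or all columns of $P_{d,v'}$ lie in the column space. In both cases the term of $d$ in (18) vanishes.

If $a$ is useful for $d$, genericity says that the rank does rise. The two factors in the term of $d$ are then nonzero linear functions of $\nu_d$ and $\lambda_d$. Different destinations use separate variables. So some coordinate of (18) is a nonzero polynomial of degree two in the coordinates of the null spaces, and the Schwartz–Zippel lemma applies. ∎

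*Theorem 5:* For any constant $c$, a probe can be carried out in $O(h/\varepsilon)$ rounds and is accurate with probability at least $1-e^{-c\Lambda}$. On link $l$, session $m$ sends at most

$$\kappa^2\,\frac{y_l^m}{C_m}\cdot\mathrm{poly}(h,1/\varepsilon,\Lambda)\quad\text{bits}. \tag{19}$$

*Proof:* Run the forward pass. Each destination computes $V_d$ from its rank, replacing a result below $b/2$ by $b/2$. This never overstates $V_d$, and it is exact for a generic code.

The histogram of the ranks, which has $K$ entries, is summed toward the source on a breadth-first tree of depth at most $h$. The source computes $X$ and broadcasts $H(X)$ to relative precision $\varepsilon/10$. By (9), each destination then knows its weight to that precision.

For a test arc $a$, let $w(a)$ be the total weight of the destinations for which it is useful. By (4), $G_l$ is the sum of $w(a)/T$ over the test arcs of $l$. So it suffices to estimate every $w(a)$ within a factor $1\pm\varepsilon$.

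Each destination draws an exponential variable $\xi_d$ with rate $w_d$, and joins the poll numbered $\lfloor(10/\varepsilon)\ln\xi_d\rfloor$. Weights lie between $(\delta\Gamma/4)(\varepsilon/4\kappa)^{p+1}$ and $2\Gamma$. A fixed range of $O(p\Lambda/\varepsilon)$ polls therefore contains all draws, except with probability $e^{-c'\Lambda}$ for any desired constant $c'$.

By Lemma 4, the first poll in which (18) is nonzero reveals
$$\min\{\xi_d: a\text{ is useful for }d\}$$
within a factor $e^{\varepsilon/10}$. This minimum is exponential with rate $w(a)$. Repeat the experiment $O(\Lambda/\varepsilon^2)$ times, and take the reciprocal of the sample mean. The Chernoff bound for exponential variables makes the sampling error at most $\varepsilon/10$, except with probability $e^{-c'\Lambda}$. The three errors together stay within $1\pm\varepsilon$. If $w(a)=0$, all polls return zero and we report zero.

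There are $e^{O(\Lambda)}$ failure events over all sessions, destinations, test arcs and polls. A union bound gives the stated probability, with a large enough $c'$ and a field with $\log|\mathbb F|=O(\Lambda)$.

Every arc between different nodes has delay at least $k$, so one round can process $k$ time steps. Each pass takes $O(T/k)=O(h/\varepsilon)$ rounds, and all polls run in parallel.

Link $l$ has at most $2STn_l\le2Ky_l/C$ arcs, including test arcs. Each carries $K$ symbols forward and at most $K$ symbols per poll backward. Since $K=\kappa\cdot\mathrm{poly}(h,1/\varepsilon,\Lambda)$, this gives (19). The tree messages fit within the same bound. ∎

Combining the feedback scheme with the convergence analysis gives our main result.

*Theorem 6:* In the model of Section III, start the algorithm from any admissible state. Its source rates are always feasible. After a convergence period of
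$$O\big(h^2(h+\Lambda)\Lambda^6/\varepsilon^7\big)$$
rounds, each stage satisfies (14) for all $h$-feasible $x_*$ with probability at least $1-\delta$. During that period, each session sends at most $\kappa^2\,\mathrm{poly}(h,1/\varepsilon,\Lambda)$ control bits over each link. Routers keep no per-destination state.

*Proof:* Feasibility was shown in subsection IV-C. For a given stage, apply Theorem 3 starting $\lceil4\Lambda/\gamma\rceil$ stages earlier. This involves $O(h(h+\Lambda)\Lambda^6/\varepsilon^6)=e^{O(\Lambda)}$ probes. By Theorem 5 with a large enough $c$, all of them are accurate with probability at least $1-\delta$. The bounds on rounds and bits follow from the same theorem and $y_l^m\le3C_m$. ∎

## V. LOWER BOUND ON THE CONTROL OVERHEAD

We now show that the quadratic dependence on $\kappa$ is necessary, even for choosing the rate of one session. The *multicast capacity* of a session is the smallest maximum flow from its source to a destination. Letters introduced in this section are local to it.

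We use two published results.

- *Induced matchings* [2]. For arbitrarily large $n$, there is a graph on $n$ vertices with $(1-o(1))\binom n2$ edges whose edge set is partitioned into induced matchings of a common size $r=n^{1-o(1)}$.
- *Set disjointness* [13]. Two parties holding subsets of an $R$-element set must exchange $\Omega(R)$ bits in the worst case to decide, with probability $2/3$, whether the subsets intersect. This holds with shared randomness.

### A. Tables and Queries

Fix $\zeta>0$ and an integer $a\ge\max\{2,2/\zeta\}$. Take the graph above, and orient its edges arbitrarily. Let $q$ be the largest power of two with $q^a\le r$. In each matching, label $q^a$ edges by the points of $\mathbb F_q^a$ and discard the rest.

Let $J\subseteq\mathbb F_q^a$ be a product set with $\lfloor(q-2)/a\rfloor+1$ values in each coordinate. By interpolation, any assignment of bits to $J$ extends to a polynomial of total degree at most $q-2$. The values of such a polynomial sum to zero on every line. Apply an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that fixes 1. The result is a binary extension of the assignment with even parity on every line. This is the standard local decoding property of Reed–Muller codes.

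A *query* is a pair $(i,z)$, where $i$ indexes a matching and $z\in J$. Since $|J|\ge r/(4a)^a$, the number of queries is $Q=\Theta(n^2)$, with constants depending on $a$. A *table* assigns a bit to every query. Extending the table on each matching gives a bit $\psi(e)$ on every labelled edge $e$.

For each vertex $v$ and bit $b$, introduce a left port $(v,\mathrm L,b)$ and a right port $(v,\mathrm R,b)$. There are $4n$ ports. Tables and queries define arrows between ports, and *relays* adjacent to ports.

- For a table, each labelled edge $e=(u,v)$ gives arrows $(u,\mathrm L,b)\to(v,\mathrm R,b\oplus\psi(e))$ for $b=0,1$. The table has one relay per left port, adjacent to that port and to the heads of its arrows.
- For a query $(i,z)$, consider the $\Delta=(q^a-1)/(q-1)$ lines through $z$. On each line, list the $q-1$ edges of matching $i$ labelled by the points other than $z$, as $(u_1,v_1),\dots,(u_{q-1},v_{q-1})$. Draw arrows $(v_j,\mathrm R,b)\to(u_{j+1},\mathrm L,b)$ for $j<q-1$ and $b=0,1$. Call $(u_1,\mathrm L,0)$ a *start* and $(v_{q-1},\mathrm R,0)$ an *exit*.
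- The query has one relay for each right port that is not an exit, adjacent to that port and to the head of its arrow, if it has one. It also has one *start relay* per line, adjacent only to the start of that line.

### B. Communication Analysis

*Theorem 7:* For every $\zeta>0$ there is $c_\zeta>0$ such that the following holds for arbitrarily large $\kappa$. There is a family of acyclic single-session networks with depth six, $O(\kappa^4)$ nodes and contention ratio $\kappa$. Suppose that, on every member, a protocol lets the source output with probability at least $2/3$ a rate between $1-\kappa^{-\zeta}$ times the multicast capacity and the capacity itself. Then in the worst case the protocol sends at least $c_\zeta\kappa^2$ bits over some link.

*Proof:* Put $\kappa=4n$. One table and one query together have $\kappa$ relays. We first compute the maximum matching between these relays and the ports.

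Match every relay other than the start relays to its own port. This matching has size $\kappa-\Delta$. It leaves only the start relays and the exits unmatched. Its augmenting paths correspond to directed paths of arrows from starts to exits.

Follow arrows from a start. A right port can be left, or be an exit, only if its vertex belongs to matching $i$. That matching is induced, so from a left port of $u_j$ the path must go to a right port of $v_j$. It therefore follows its own line. Its final bit is the sum of $\psi$ over the points of the line other than $z$, which equals the table's bit at $(i,z)$.

If this bit is 0, there are $\Delta$ disjoint augmenting paths, and the maximum matching has size $\kappa$. If it is 1, there is no augmenting path, and the size is $\kappa-\Delta$.

Now take $Q$ tables and all $Q$ queries, each with its own relays, and build the following network.

1. The source has an access link of capacity $\kappa$ to a node $s'$.
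2. Node $s'$ has a unit link to each port.
3. Each port has a unit link to each adjacent relay.
4. Each table and each query has a collector, with a unit link from each of its relays.
5. Each collector has a link of capacity $\kappa$ to its own distributor.
6. Each pair of a table and a query has a receiver, with links of capacity $\kappa$ from their two distributors.

The contention ratio is $\kappa$. A port has unit inflow capacity and a relay has unit outflow capacity. So the maximum flow to a receiver is the matching size computed above. The destinations are $s'$ and an arbitrary subset of the $Q^2$ receivers.

Alice holds the $Q^2$ table bits and simulates all nodes up to the collectors. Bob holds the set of subscribed receivers and simulates the distributors and receivers. The multicast capacity is $\kappa-\Delta$ if some subscribed receiver has table bit 1, and $\kappa$ otherwise. For large $n$,
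$$\Delta/\kappa\ge n^{-1/a-o(1)}>\kappa^{-\zeta}.$$
The source's output therefore decides set disjointness on $Q^2$ elements.

Only the $2Q$ links of item 5 join the two parties. If every link carries at most $B$ bits, the simulation uses $O(QB)$ bits, including message delimiters. Hence $B=\Omega(Q)=\Omega(\kappa^2)$. ∎

*Corollary 8:* Let $c<2$. No protocol can produce feasible rates satisfying (14) with probability at least $2/3$, on all instances and for all $\varepsilon,\delta$, using $\kappa^{c}\,\mathrm{poly}(h,1/\varepsilon,\Lambda)$ bits per link and session.

*Proof:* Use the networks of Theorem 7 with $h=6$ and $U(x)=\ln x$. Put $1/\varepsilon=\lceil15\kappa^\zeta\rceil$ and $\delta=\varepsilon^2/(4\kappa)$. We may take $\Gamma C_\Sigma=4\kappa/\varepsilon$, so (14) gives $x\ge e^{-\varepsilon}(1-14\varepsilon)x_*\ge(1-\kappa^{-\zeta})x_*$. Here $\Lambda=O(\log\kappa)$, and the assumed overhead is $\kappa^{c+O(\zeta)+o(1)}$. For small $\zeta$ this contradicts Theorem 7. ∎

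## VI. SOME FURTHER REMARKS

Admissibility does not depend on the destination sets. Destinations may therefore join or leave within a session's subgraph without any reset, and Theorem 6 applies again from the first stage after the change.

By (19), a session's control traffic on a link is proportional to its share of that link. Narrow links are not asked to carry as much control traffic as wide ones.

Our results have limits. The polynomial factors in $h$ and $1/\varepsilon$ are large, and we make no claim of practical efficiency. For a small audience or a large contention ratio, per-destination prices give shorter messages. The lower bound uses accuracy $\kappa^{-\zeta}$, so it does not determine the overhead when $\varepsilon$ is a fixed constant.

## VII. CONCLUSIONS

We have shown that near-optimal rate control for multicast with intra-session coding does not need per-destination state. In the synchronous model, and up to factors polynomial in the hop bound, the inverse accuracy and logarithms, the worst-case overhead per link and session is quadratic in the contention ratio. The upper bound comes from coding the feedback of all destinations together, and the lower bound shows that its exponent is optimal. Smaller polynomial factors, asynchronous operation, and the overhead at constant accuracy remain open.
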